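\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mon}[1]{\textsc{Monotone 3-Sat-}$#1$}
\newcommand{\NP}{$\mathcal{NP}$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short proof that \mon{4} is \NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of \mon{4} is a boolean formula in conjunctive normal form in which each clause has three distinct variables, all negated or all unnegated, and no variable appears more than four times. Darmann and D\"ocker proved that deciding the satisfiability of such formulae is \NP-complete. We give a short, self-contained proof by a direct reduction from unrestricted \textsc{3-Sat}. It uses a known six-clause replacement rule and a chain that repeats a pattern of two clauses.
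\end{abstract}

\section{Introduction}

Restricted forms of the satisfiability problem are convenient starting points for reductions, so it is useful to have hardness proofs for them that are easy to check and to remember. This note gives such a proof for monotone formulae with at most four appearances per variable.

A $k$-clause is a set of $k$ literals over $k$ distinct variables. It is \emph{monotone} if its literals all have the same sign. The problem \mon{s} asks whether a given collection of monotone 3-clauses, in which each variable appears at most $s$ times, is satisfiable.

The hardness of monotone satisfiability is due to Gold \cite{Gol78}, and Li \cite{Li97} treated clauses with three distinct variables. For 3-clauses that need not be monotone, Tovey \cite{Tov84} showed that four appearances per variable suffice for hardness, whereas a bound of three guarantees satisfiability. Darmann and D\"ocker \cite{DD16} proved hardness under both restrictions together. They start from Tovey's theorem and split the non-monotone clauses with a rule of Gold. Each resulting 2-clause is then padded with a variable whose value is forced by a gadget of 25 clauses on 21 variables. Later papers prescribe the appearances more precisely: exactly four \cite{DDD18}, three of one sign and one of the other \cite{DD21}, or two of each sign \cite{Doe19}. The last result rests on a 42-clause gadget found partly by computer search. We do not consider these refinements.

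We reprove the theorem of \cite{DD16} assuming only the \NP-completeness of \textsc{3-Sat} \cite{Coo71,Kar72}. Tovey's theorem, Gold's rule and the forcing gadget are not needed. The idea is that a padding literal does not have to be false in every satisfying assignment. It only has to be false when the padded clause is needed, and in a chain of implications the preceding link supplies such a literal.

Two ingredients are borrowed, and both are proved below. The six-clause rule is the rule $\mathcal{R}_2$ of \cite{DD16}, which builds on a rule of Li \cite{Li97} and serves there as a step towards the bound of five appearances. Selecting a literal from each clause while forbidding complementary selections is the pattern of Karp's reduction to \textsc{Clique} \cite{Kar72}. To our knowledge, the chain that connects the two is new.

\section{Hardness of \mon{4}}

We first allow monotone 2-clauses, but count them twice. In a collection of 2-clauses and 3-clauses, the \emph{weight} of a variable is the number of 3-clauses in which it appears plus twice the number of 2-clauses in which it appears.

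\paragraph*{Replacement rule}

Replace a positive 2-clause $\{x,\,y\}$ by
\begin{gather*}
\{x,\,y,\,u\},\quad \{x,\,y,\,v\},\\
\{\bar u,\,\bar v,\,\bar w_1\},\quad
\{\bar u,\,\bar v,\,\bar w_2\},\quad
\{\bar u,\,\bar v,\,\bar w_3\},\quad
\{w_1,\,w_2,\,w_3\},
\end{gather*}
where $u,v,w_1,w_2,w_3$ are new variables. If $x$ or $y$ is true, we satisfy these clauses by setting $u,v$ false and all $w_j$ true. If $x$ and $y$ are false, then $u$ and $v$ must be true, so all $w_j$ must be false and the last clause fails. For a negative 2-clause, reverse all signs and truth values.

The variables $x$ and $y$ each trade one 2-clause for two 3-clauses, so they keep their weights. The new variables have weight four or two. After all 2-clauses have been replaced, the weight of a variable is its number of appearances. This gives the first lemma.

\begin{lemma}\label{lem:weight}
A collection of monotone 2-clauses and 3-clauses in which every variable has weight at most four can be transformed in polynomial time into an equisatisfiable instance of \mon{4}.
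\end{lemma}

\paragraph*{The chain}

Next, we want one true variable to force many others to be false, leaving each of them room for one more appearance. The path of 2-clauses $\{\bar a_0,\,\bar b_0\}$, $\{b_0,\,a_1\}$, $\{\bar a_1,\,\bar b_1\}$, $\{b_1,\,a_2\},\ldots$ does the forcing, but its inner variables already have weight four. We make room by padding $\{\bar a_i,\,\bar b_i\}$ with $\bar a_{i-1}$ for $i\geq 1$. Thus, the \emph{chain} of length $n\geq 1$ consists of the clause $\{\bar a_0,\,\bar b_0\}$ together with
\[
\{b_{i-1},\,a_i\},\quad \{\bar a_{i-1},\,\bar a_i,\,\bar b_i\}
\qquad (1\leq i\leq n).
\]
We call $a_0$ its \emph{input} and $b_1,\ldots,b_n$ its \emph{outputs}.

The weight of $a_0$ is $2+1$, and that of $b_0$ is $2+2$. For $i\geq 1$, the weight of $a_i$ is at most $2+1+1$, and that of $b_i$ is at most $1+2$.

Consider a satisfying assignment in which $a_0$ is true. Then $b_0$ is false. Whenever $a_{i-1}$ is true and $b_{i-1}$ is false, the two displayed clauses force $a_i$ to be true and then $b_i$ to be false. By induction, all outputs are false.

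Finally, every clause of the chain is monotone and involves both an $a$-variable and a $b$-variable. Hence, the chain is satisfied if all $a_i$ receive one truth value and all $b_i$ the other. We record these three facts.

\begin{lemma}\label{lem:chain}
Every chain has the following properties.
\begin{enumerate}
\item[(a)] The input and the outputs have weight at most three, and the other variables have weight at most four.
\item[(b)] A satisfying assignment that sets the input true sets all outputs false.
\item[(c)] For either value of the input, some satisfying assignment gives all outputs the opposite value.
\end{enumerate}
\end{lemma}

\paragraph*{The reduction}

Let
\[
\mathcal{I}=\bigwedge_{j=1}^{m}(\ell_{3j-2}\vee \ell_{3j-1}\vee \ell_{3j})
\]
be an instance of \textsc{3-Sat}, with arbitrary literals $\ell_1,\ldots,\ell_{3m}$. For each $p\in\{1,\ldots,3m\}$, take a chain of length $6m$ on its own variables $a_i^p,b_i^p$. Let $\mathcal{I}'$ consist of these chains and the positive 3-clauses
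\begin{align}
&\{a_0^{3j-2},\,a_0^{3j-1},\,a_0^{3j}\}
 &&\text{for } 1\leq j\leq m,\label{eq:select}\\
&\{b_{2q-1}^{p},\,b_{2q}^{p},\,b_{2p}^{q}\}
 &&\text{for all $p<q$ such that $\ell_p$ is the negation of $\ell_q$.}\label{eq:conflict}
\end{align}
Each input appears once in \eqref{eq:select}. Each output appears at most once in \eqref{eq:conflict}, since its two indices determine the pair $\{p,q\}$. By Lemma~\ref{lem:chain}(a), all weights in $\mathcal{I}'$ are at most four.

Suppose that $\mathcal{I}$ has a satisfying assignment. Using Lemma~\ref{lem:chain}(c), satisfy each chain $p$ so that its input has the value of $\ell_p$ and its outputs have the opposite value. The clauses \eqref{eq:select} hold because every clause of $\mathcal{I}$ has a true literal. Each clause \eqref{eq:conflict} holds because one of $\ell_p,\ell_q$ is false, and the outputs of the corresponding chain are true.

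Conversely, suppose that $\mathcal{I}'$ has a satisfying assignment, and select $\ell_p$ whenever $a_0^p$ is true. By \eqref{eq:select}, a literal is selected from every clause of $\mathcal{I}$. No two selected literals are complementary: otherwise all outputs of their two chains would be false by Lemma~\ref{lem:chain}(b), and a clause \eqref{eq:conflict} would fail. So we can set all selected literals true, and this satisfies $\mathcal{I}$.

The collection $\mathcal{I}'$ has $O(m^2)$ clauses, all monotone, and is constructed in polynomial time. Lemma~\ref{lem:weight} turns it into an instance of \mon{4} that is satisfiable exactly when $\mathcal{I}$ is. This is also an instance of \mon{s} for each $s>4$. Since a satisfying assignment can be checked in polynomial time, the proof of the theorem is complete.

\begin{theorem}[Darmann and D\"ocker \cite{DD16}]
For $s=4$, and hence for every fixed $s\geq 4$, the problem \mon{s} is \NP-complete.
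\end{theorem}

\section{Conclusion}

Once 2-clauses are counted twice, a single kind of chain both removes the mixed signs of a \textsc{3-Sat} instance and bounds the number of appearances. The chain supplies its own padding literals, so no gadget for a constant truth value is required. By Tovey's result on three appearances \cite{Tov84}, the bound of four cannot be lowered.

\begin{thebibliography}{DDD18}

\bibitem[Coo71]{Coo71}
S.~A. Cook.
The complexity of theorem-proving procedures.
In \emph{Proceedings of the Third Annual ACM Symposium on Theory of Computing}, pages 151--158, 1971.

\bibitem[DD16]{DD16}
A.~Darmann and J.~D\"ocker.
Monotone 3-Sat-4 is NP-complete.
arXiv:1603.07881, 2016.

\bibitem[DD21]{DD21}
A.~Darmann and J.~D\"ocker.
On simplified NP-complete variants of Monotone 3-Sat.
\emph{Discrete Applied Mathematics}, 292:45--58, 2021.

\bibitem[DDD18]{DDD18}
A.~Darmann, J.~D\"ocker, and B.~Dorn.
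The monotone satisfiability problem with bounded variable appearances.
\emph{International Journal of Foundations of Computer Science}, 29(6):979--993, 2018.

\bibitem[D\"oc19]{Doe19}
J.~D\"ocker.
Monotone 3-Sat-(2,2) is NP-complete.
arXiv:1912.08032, 2019.

\bibitem[Gol78]{Gol78}
E.~M. Gold.
Complexity of automaton identification from given data.
\emph{Information and Control}, 37(3):302--320, 1978.

\bibitem[Kar72]{Kar72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem[Li97]{Li97}
W.~N. Li.
Two-segmented channel routing is strong NP-complete.
\emph{Discrete Applied Mathematics}, 78(1--3):291--298, 1997.

\bibitem[Tov84]{Tov84}
C.~A. Tovey.
A simplified NP-complete satisfiability problem.
\emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\end{thebibliography}

\end{document}
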